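\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\qmin}{\underline{q}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Foresight in Two-Sided Attention Markets:\\ Equilibrium, Convergence, and Global Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Cheung and Xie showed that a two-sided attention market with myopic creators performs mirror descent on a potential function. We study this market when creators maximise discounted lifetime profit, using arbitrary randomised strategies that react to noisy ratings of their rivals. We prove that under the strict form of the myopic convexity condition, and for every discount factor, \emph{every} Nash equilibrium approaches the minimiser of an explicit potential exponentially fast, up to an error that vanishes with the number of creators, uniformly in time. The threshold is sharp, and the noise is necessary. For non-convex markets, we show that paying creators from a fixed pool removes bad lock-in. Every Nash equilibrium of a large market with discount factor $\delta$ is then, on average, within $O(1-\delta)$ of the \emph{global} minimum of a non-convex potential. This holds for arbitrary costs, multi-dimensional content and personalised recommendations, and the order $1-\delta$ is tight. Finally, ranking policies with the same myopic equilibria induce different qualities under foresight, and we identify the best of them.
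\end{abstract}

\section{Introduction}

In an \emph{attention market}, a platform divides a bounded audience among content creators, and what a creator posts today determines how visible they are tomorrow. Zhu, Cheung and Xie~\cite{ZCX25} found an invisible hand in this feedback loop: users, platform and creators together run mirror descent on a potential function. Their creators are \emph{myopic}. Each takes the next audience as given, and ignores the effect of quality on later popularity and ranking.

A creator who understands the loop can invest in an audience and then harvest it, time a release to a rival's lull, or threaten a quality war. The market becomes a dynamic game, with no prescribed update rule to identify with an algorithm. We ask three questions. Does a global objective still predict the outcome? Can foresight take the market out of a bad local minimum? Does it change which ranking policy the platform should use? For large markets all three answers are positive, the second after a change of reward scheme.

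Our first result (Theorem~\ref{thm:convex}) keeps the users, ranking policies and rewards of~\cite{ZCX25}. Let $\gamma$ be the long-run elasticity of attention with respect to quality, and let $\varepsilon$ bound the elasticity of a myopic creator's quality with respect to attention. The myopic potential is convex when $\gamma\varepsilon\le1$. If $\gamma\varepsilon<1$, we show that the attention vector $\mathbf s^t$ of every Nash equilibrium satisfies
\[
\E\|\mathbf s^t-\mathbf s^\star\|_1\le C\lambda^t+o(1)\qquad\text{for all }t\ge0 .
\]
Here $\lambda<1$, the last term vanishes as the number of creators grows, and $\mathbf s^\star$ minimises the myopic potential with one constant changed. This excludes persistent cycles, self-fulfilling fluctuations and collusion. The threshold does not depend on the discount factor $\delta$, and it is sharp for every $\delta$ (Proposition~\ref{prop:sharp}).

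The second result (Theorem~\ref{thm:global}) needs no convexity. Suppose each user segment funds a fixed pool, shared in proportion to its purchases. Then every Nash equilibrium of a large market is on average within $O(1-\delta)$ of the global minimum of a potential of the same form. Mirror descent offers only local guarantees on such functions. The theorem covers personalised recommendations and vector-valued quality, which \cite{ZCX25} left for future work along with other reward schemes.

Finally, the learning rate of the mirror descent in~\cite{ZCX25} does not affect myopic equilibria, but it becomes an incentive under foresight. Among policies with the same myopic potential, quality is highest when the platform cancels social influence and ranks by quality (Corollary~\ref{cor:control}).

\subsubsection*{Related Work.}
Trial-offer markets with fixed qualities were analysed in~\cite{MVBB,ZCX23}, and \cite{ZCX25} added myopic creators. Most game-theoretic models of creator competition are static, such as~\cite{Hron}. The closest dynamic model is that of Hu, Jagadeesan, Jordan and Steinhardt~\cite{HJJS}. Their creators commit at the outset to a sequence of items. They show that slowly learning recommenders elicit little effort, and they design punishments that restore it. Corollary~\ref{cor:control} is an exact counterpart of that learning-rate effect. Our creators may also react to one another, and we determine the long-run outcome of all equilibria.

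Convergence of forward-looking paths to a steady state is called the \emph{turnpike} property. Concavity alone does not give it: under heavy discounting, a single concave optimiser can follow essentially any smooth dynamic~\cite{BM}. For games, it is known for two-player capital accumulation~\cite{FM}, for diffusive mean field games that are close to monotone~\cite{CP}, and for many-player games under displacement monotonicity~\cite{CZ}. The coupling in our first result violates Lasry--Lions monotonicity, because creators are paid for purchases but crowd each other out through trials. We use a contraction argument instead, related to Birkhoff's use of the projective metric~\cite{Bir}.

The principle that noise makes most players in a large game negligible is due to~\cite{Green,FLP,AS}; see~\cite{Lacker} for mean field games. Lemma~\ref{lem:influence} is a version of it. The proof of Theorem~\ref{thm:global} sums deviations to an optimum, as in smoothness arguments~\cite{Rough}. Its conclusion has precedents in the planner's characterisation of competitive investment~\cite{LP} and in the selection of potential maximisers by perfect foresight dynamics~\cite{HS}. Both concern agents who are negligible by assumption.

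\section{Model: Attention Market with Far-Sighted Creators}\label{sec:model}

There are $n$ creators. In epoch $t$, creator $j$ posts an item of quality $q_j^t\in Q=[\qmin,1]$, the probability that a user buys it after a trial. The floor $\qmin\in(0,1)$ is fixed but arbitrary. Write $y_j^t=\log q_j^t$ and $B=\log(1/\qmin)$. Play starts at $t=0$. The qualities at times $t<0$ are an arbitrary, commonly known initial condition in $Q$.

\subsection{Users and Recommendation Policies}

We follow~\cite{ZCX25}. Let $\mathbf v^t$, $\boldsymbol\phi^t$ and $\mathbf s^t$ be the probability vectors of visibility, of popularity, and of trials at the opening of epoch $t$. With social influence $r\in[0,1)$ and the mixed ranking policy,
\[
s_j^t\propto v_j^t(\phi_j^{t-1})^r,\qquad v_j^{t+1}\propto\mu_j(q_j^t)^\alpha(\phi_j^t)^\beta .
\]
Popularity follows either proportional response (PR), $\phi_j^t\propto q_j^ts_j^t$, or equilibrium response (ER), $\phi_j^t\propto(q_j^tv_j^t)^{1/(1-r)}$. Put
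\[
\rho=r+\beta,\qquad a=r+\alpha+\beta,\qquad \gamma=\frac a{1-\rho},\qquad m_j=\mu_j^{1/(1-\rho)} .
\]
We assume $0\le\rho<1$ and $a>0$, and under ER also $\alpha,\beta\ge0$. We take the solution of these recursions whose log-ratios stay bounded as $t\to-\infty$.

\begin{lemma}\label{lem:kernel}
We have $s_j^t=k_j^t/\sum_lk_l^t$, where $k_j^t=m_j\prod_{\tau\ge1}(q_j^{t-\tau})^{h_\tau}$ and $H(z)=\sum_{\tau\ge1}h_\tau z^\tau$ is
\[
H_{\rm PR}(z)=\frac{az}{1-\rho z}\qquad\text{or}\qquad H_{\rm ER}(z)=\alpha z+\frac{\rho z(1+\alpha z)}{1-r-\beta z}.
\]
The $h_\tau$ are non-negative and decay geometrically, $h_1>0$, and $H(1)=\gamma$.
\end{lemma}

Set $h_0=1$ and $x_j^t=k_j^tq_j^t=m_j\prod_{\tau\ge0}(q_j^{t-\tau})^{h_\tau}$.

\subsection{Platform--Creator Interaction}\label{sec:game}

The audience has size $n$, so that a typical income is of order one. Under \emph{pay per purchase}, the scheme of~\cite{ZCX25}, creator $j$ earns
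\[
ns_j^tq_j^t=p^tx_j^t,\qquad\text{where }p^t=\frac n{\sum_lk_l^t}.
\]
We call $p^t$ the \emph{price}. The cost function $c_j:Q\to[0,M]$ is continuous, and $m_j\in[1/M,M]$, for a fixed $M$. Given a common discount factor $\delta\in(0,1)$, creator $j$ maximises
\[
\E\sum_{t\ge0}\delta^t\bigl(p^tx_j^t-c_j(q_j^t)\bigr).
\]
Setting $\delta=0$ gives the myopic objective. The discounted analogue of $\gamma$ is
\[
\Gamma=H(\delta),\qquad 0<\gamma-\Gamma\le(1-\delta)H'(1).
\]

After each epoch, every item receives a public \emph{rating} $R_j^t$ from a finite set. Given the qualities, ratings are independent with laws $\nu_j(\cdot\mid q_j^t)$. These laws are continuous in the quality and give every rating probability at least $\sigma>0$. Creators observe all ratings and their own past choices. They do not observe rivals' exact qualities or the exact price. Let $\F_t$ be generated by the ratings before epoch $t$.

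A pure strategy maps each finite history of ratings to a quality. A mixed strategy is a Borel distribution over pure strategies, and so covers all rules that use private randomness and the creator's own past. \emph{Equilibrium} means Nash equilibrium in mixed strategies, with no refinement. The pure strategy sets are compact metrisable in the product topology and expected payoffs are continuous. Every finite-player game with these properties has a mixed equilibrium~\cite{Glick}.

\subsection{Pooled Rewards and Personalised Markets}\label{sec:pool}

Our second result allows any finite number of user segments $i$, with masses $\pi_i$ summing to one. Creator $j$ picks content $\xi_j^t$ from a compact metric space $\Xi_j$. The qualities $q_{ij}(\xi)\in Q$, the cost $c_j(\xi)\in[0,M]$ and the rating law are continuous in $\xi$, and rating probabilities are again at least $\sigma$. The initial condition is an arbitrary history of content.

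Each segment has its own popularities and ranking weights, with common $r,\alpha,\beta$. Thus $x_{ij}^t=m_{ij}\prod_{\tau\ge0}q_{ij}(\xi_j^{t-\tau})^{h_\tau}$, with $m_{ij}\in[1/M,M]$. Creator $j$'s share of the purchases of segment $i$ is $\psi_{ij}^t=x_{ij}^t/\sum_lx_{il}^t$. Under PR this is exactly the popularity. Under \emph{pooled rewards}, creator $j$ earns
\[
n\sum_i\pi_i\psi_{ij}^t=\sum_i\pi_ip_i^tx_{ij}^t,\qquad\text{where }p_i^t=\frac n{\sum_lx_{il}^t}.
\]

\section{Results}

Positive constants $C,c,\lambda,\ell$ depend only on $H,\delta,M,\qmin$ and the parameter $\varepsilon$ below. The values of $C$ and $c$ may change from line to line. A term $o(1)$ tends to zero as $n\to\infty$ with these parameters fixed, uniformly over markets, initial conditions, equilibria and time. The noise level $\sigma$ may be fixed, or may vanish as $n^{-o(1)}$. Proofs are in the appendices.

\subsection{Small Influence in Large Markets}\label{sec:influence}

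A single creator moves the price by only $O(1/n)$ directly, but could move it much further by triggering a reaction. The next lemma shows that few creators can do so. Fix an equilibrium, and let $g_j$ be the pure strategy drawn by $j$. A \emph{plan} from $t_0$ specifies an $\F_t$-measurable action for each $t\ge t_0$.

\begin{lemma}\label{lem:influence}
\begin{enumerate}
\item[(a)] Let $p^t$ be any of the prices above. Define $\bar p^t$, a function of the rating history, by replacing each term in the denominator with its equilibrium expectation given $\F_t$. Then $\E|p^t-\bar p^t|\le C/\sqrt n$, both in equilibrium and after any unilateral deviation.
\item[(b)] For every bounded random variable $U$,
\[
\frac1n\sum_j\E\bigl|\E[U\mid\F_t,g_j]-\E[U\mid\F_t]\bigr|\le\frac{\|U\|_\infty}{\sqrt n}.
\]
\item[(c)] Give each creator a plan from $t_0$, and let $\E^j$ denote expectation when $j$ alone switches to that plan at $t_0$. If $U$ is $\F_{t_0+L}$-measurable, then $\E^j[U\mid\F_{t_0},g_j]=\E^j[U\mid\F_{t_0}]$, and
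\[
\frac1n\sum_j\bigl|\E^j[U\mid\F_{t_0}]-\E[U\mid\F_{t_0}]\bigr|\le\frac{\sigma^{-L/2}\|U\|_\infty}{\sqrt n}.
\]
\end{enumerate}
\end{lemma}

\subsection{The Potential Function under Foresight}\label{sec:potential}

Consider pay per purchase.

\begin{definition}
A cost function is \emph{$\varepsilon$-elastic} if it is continuously differentiable, $1/M\le c_j'\le M$, and $c_j'(q)/q^{1/\varepsilon}$ is non-decreasing.
\end{definition}

For such a cost, the myopic response $\zeta_j(z)=\argmax_{q\in Q}\{nzq-c_j(q)\}$ is non-decreasing with elasticity at most $\varepsilon$. Quadratic costs have $\varepsilon=1$. On the simplex, define
\[
\Phi_\delta(\mathbf s)=-\sum_j\Bigl[s_j\log\mu_j+a\int_0^{s_j}\log\zeta_j\bigl((1+\Gamma)z\bigr)\,dz+(\rho-1)s_j\log s_j\Bigr].
\]
At $\delta=0$ this is the potential $\Phi_{\rm mix}$ of~\cite{ZCX25}. The factor $1+\Gamma$ says that a far-sighted creator behaves like a myopic one whose audience also includes the discounted future audience that today's quality will bring.

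\begin{lemma}\label{lem:steady}
If all costs are $\varepsilon$-elastic and $\gamma\varepsilon<1$, then $\Phi_\delta$ is strictly convex. Its minimiser $\mathbf s^\star$ is the unique positive solution of
\[
s_j^\star\propto m_j(q_j^\star)^\gamma,\qquad q_j^\star=\zeta_j\bigl((1+\Gamma)s_j^\star\bigr).
\]
\end{lemma}

Write $k_j^\star=m_j(q_j^\star)^\gamma$ and $p^\star=n/\sum_jk_j^\star$.

\subsection{Long-Run Behaviour of Equilibria}\label{sec:convergence}

\subsubsection*{Convex Potentials}

\begin{theorem}[Convergence of all equilibria]\label{thm:convex}
Under pay per purchase, suppose all costs are $\varepsilon$-elastic and $\gamma\varepsilon<1$. For every $\delta\in(0,1)$ there are $C$ and $\lambda<1$ such that every Nash equilibrium satisfies
\[
\E\Bigl[\|\mathbf s^t-\mathbf s^\star\|_1+\tfrac1n\|\mathbf q^t-\mathbf q^\star\|_1\Bigr]\le C\lambda^t+o(1)\qquad\text{for all }t\ge0 .
\]
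\end{theorem}

The main step concerns price takers. Fix $t_0$. A \emph{type} $\theta$ consists of an $\varepsilon$-elastic cost $c_\theta:Q\to[0,M]$, a weight $m_\theta\in[1/M,M]$, and qualities for the epochs before $t_0$. Its steady quality and score are
\begin{equation}\label{eq:steady}
q_\theta^\star=\argmax_{q\in Q}\Bigl\{\frac{1+\Gamma}{1+\gamma}\,p^\star m_\theta q^{1+\gamma}-c_\theta(q)\Bigr\},\qquad k_\theta^\star=m_\theta(q_\theta^\star)^\gamma .
\end{equation}
Let $\bar p^t\in[1/M,Me^{\gamma B}]$ be any price process adapted to $(\F_t)$. Let $\bar q_\theta^t$ be the optimal plan of type $\theta$ when this process and the law of the ratings are taken as given. Let $\bar k_\theta^t$ be the resulting score, and $\bar y_\theta^t=\log\bar q_\theta^t$.

\begin{lemma}[Contraction]\label{lem:contraction}
Suppose $\gamma\varepsilon<1$, and let $\Theta$ be a finite set of types. Let $\Delta^t$ be the distance from $0$ to the smallest interval containing the numbers $\log\bigl(\bar p^t\bar k_\theta^t/(p^\star k_\theta^\star)\bigr)$, $\theta\in\Theta$. There are $C$, $\lambda<1$ and $\ell\ge1$, independent of $\Theta$ and $\bar p$, such that for all $t_1\ge t_0$,
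\[
\E\max_{\theta\in\Theta}\bigl|\bar y_\theta^{t_1}-\log q_\theta^\star\bigr|\le C\lambda^{t_1-t_0}+C\sup_{t\ge t_0}\lambda^{|t-t_1|}(\E\Delta^t)^{1/\ell}.
\]
\end{lemma}

The quantity $\Delta^t$ measures a failure of market clearing, since bounded attention means that creators cannot all gain or all lose. In a market of price takers $\Delta^t=0$, so the lemma gives exponential convergence with no error term, for every $n$.

The proof compares creators in pairs, which cancels the unknown price. Dispersion in quality causes at most $1+\gamma$ times as much dispersion in income. Dispersion in expected future income causes at most $\varepsilon/(1+\varepsilon)$ times as much dispersion in quality. The product is below one exactly when $\gamma\varepsilon<1$. In a Nash equilibrium, $\Delta^t$ is small only on average, so we run the contraction in a high moment norm.

Neither the threshold nor the noise can be dropped.

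\begin{prop}\label{prop:sharp}
Consider pay per purchase and any $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Suppose $\gamma\varepsilon>1$. For a suitable $M$, there is an $\varepsilon$-elastic cost with the following property for all large even $n$. Take $n$ identical creators with this cost. If any half of them have always produced quality $1$ and the others quality $\qmin$, then continuing to do so is a Nash equilibrium.
\item[(b)] Suppose $\gamma\varepsilon<1$, but qualities are observed exactly. Take identical creators with an $\varepsilon$-elastic cost who have always produced $q^\star\in(\qmin,1)$. There is $\eta>0$ such that, for all large $n$, every deterministic path with $|y_j^t-\log q^\star|\le\eta$ is the outcome of a Nash equilibrium.
\end{enumerate}
\end{prop}

In (a), exchanging the two halves moves $\mathbf s$ by a distance independent of $n$, so the conclusion of Theorem~\ref{thm:convex} fails for any choice of $\mathbf s^\star$.

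\subsubsection*{Non-convex Potentials}

For the personalised market of Section~\ref{sec:pool}, define on the product of simplices
\[
\Psi(\boldsymbol\psi)=\sum_{i,j}\pi_i\psi_{ij}\log\frac{n\psi_{ij}}{m_{ij}}+\sum_j\min_{\xi\in\Xi_j}\Bigl[\frac{c_j(\xi)}n-(1+\gamma)\sum_i\pi_i\psi_{ij}\log q_{ij}(\xi)\Bigr].
\]
It balances alignment with the ranking weights, production cost and expected log-quality. The first sum is convex and the second is concave. With one segment and $\Xi_j=Q$, the envelope theorem writes the $j$-th minimum as a constant minus $(1+\gamma)\int_0^{\psi_j}\log\tilde\zeta_j(z)\,dz$, where $\tilde\zeta_j(z)$ is a minimising quality at share $z$. So $\Psi$ has the form of the potentials in~\cite{ZCX25}.

\begin{theorem}[Global optimisation]\label{thm:global}
Under pooled rewards, with no convexity assumption, every Nash equilibrium satisfies, for every $t_0\ge0$,
\[
(1-\delta)\sum_{t\ge t_0}\delta^{t-t_0}\,\E\Psi(\boldsymbol\psi^t)\le\min\Psi+(B+M)(\gamma-\Gamma)+o(1).
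\]
The $o(1)$ term does not depend on the number of segments or on the content spaces.
\end{theorem}

Since $\gamma-\Gamma\le(1-\delta)H'(1)$, the damage from lock-in is at most proportional to the creators' impatience. This order is attained.

\begin{prop}\label{prop:tight}
There are $M$ and $c>0$, depending only on $H$ and $\qmin$, with the following property. For all $\delta$ close to $1$ and all sufficiently large even $n$, some one-segment market with pooled rewards has a constant Nash equilibrium whose shares $\boldsymbol\psi^\circ$ are a strict local minimiser of $\Psi$, with $\Psi(\boldsymbol\psi^\circ)\ge\min\Psi+c(1-\delta)$.
\end{prop}

\subsection{Choosing a Recommendation Strategy}\label{sec:control}

Up to a positive factor, the myopic potential depends on the policy only through $\gamma$ and $\mathbf m$. PR policies with the same $(\gamma,\mathbf m)$ are mirror descent on one function with different learning rates~\cite[Section 3.4]{ZCX25}. Foresight separates them.

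\begin{corollary}\label{cor:control}
In the setting of Theorem~\ref{thm:convex}, fix $\gamma$, $\mathbf m$ and the costs.
\begin{enumerate}
\item[(a)] Every $q_j^\star$ is non-decreasing in $\Gamma$.
\item[(b)] If each $c_j$ is a multiple of $q^{1+1/\varepsilon}$, then $\mathbf s^\star$ is independent of $\Gamma$ and $\mathbf q^\star$ is proportional to $(1+\Gamma)^\varepsilon$, as long as all $q_j^\star$ are interior.
\item[(c)] We always have $\Gamma\le\delta\gamma$. Under PR, $\Gamma=\delta\gamma(1-\rho)/(1-\delta\rho)$, and equality holds exactly when $\beta=-r$ and $\alpha=\gamma$.
\end{enumerate}
\end{corollary}

In case (b), under PR, replacing popularity ranking with quality ranking raises every creator's quality and leaves the distribution of attention unchanged.

\section{A Numerical Illustration}

The main experiment of~\cite{ZCX25} uses quadratic costs, $r=0.3$ and $\alpha=\beta=0.1$. Then $\varepsilon=1$ and $\gamma=5/6$, so Theorem~\ref{thm:convex} applies to large markets with these parameters. The table evaluates $1+\Gamma$ for four PR policies with this $\gamma$. At interior steady states, it is the ratio of far-sighted to myopic quality, and also the ratio of market efficiencies $\sum_js_jq_j$.

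\begin{center}
\begin{tabular}{lcccc}
\hline
Policy & $\alpha$ & $\beta$ & $\delta=0.5$ & $\delta=0.9$\\
\hline
Popularity ranking & $0$ & $17/110$ & 1.29 & 1.69\\
Mixed ranking & $0.1$ & $0.1$ & 1.31 & 1.70\\
Quality ranking & $17/60$ & $0$ & 1.34 & 1.72\\
Social influence cancelled & $5/6$ & $-0.3$ & 1.42 & 1.75\\
\hline
\end{tabular}
\end{center}

Here the myopic model predicts the allocation of attention correctly, but it substantially underestimates quality.

\section{Conclusion}

In large attention markets, the invisible hand does not rely on myopia. Strict convexity of the myopic potential, in the form $\gamma\varepsilon<1$, determines the long-run outcome of every Nash equilibrium. With pooled rewards, patience replaces convexity and leads to a global optimum.

Our theorems assume a common discount factor, a positive quality floor and noisy observation, and their errors vanish only as the market grows. We have not settled the boundary case $\gamma\varepsilon=1$, or whether Theorem~\ref{thm:convex} holds when discount factors differ. We also leave open whether equilibria under pay per purchase can cycle when $\gamma\varepsilon>1$.

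\begin{thebibliography}{99}
\bibitem{AS} N. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. \emph{J. Econ. Theory} 92, 2000.
\bibitem{Bir} G. Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.} 85, 1957.
\bibitem{BM} M. Boldrin and L. Montrucchio. On the indeterminacy of capital accumulation paths. \emph{J. Econ. Theory} 40, 1986.
\bibitem{CP} M. Cirant and A. Porretta. Long time behaviour and turnpike solutions in mildly non-monotone mean field games. arXiv:2101.09965, 2021.
\bibitem{CZ} A. Cohen and A. Zitridis. Turnpike estimates and limiting behavior for $N$-player differential games under displacement monotonicity. arXiv:2611.31906, 2026.
\bibitem{FM} C. Fershtman and E. Muller. Turnpike properties of capital accumulation games. \emph{J. Econ. Theory} 38, 1986.
\bibitem{FLP} D. Fudenberg, D. Levine and W. Pesendorfer. When are nonanonymous players negligible? \emph{J. Econ. Theory} 79, 1998.
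\bibitem{Glick} I. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proc. Amer. Math. Soc.} 3, 1952.
\bibitem{Green} E. Green. Noncooperative price taking in large dynamic markets. \emph{J. Econ. Theory} 22, 1980.
\bibitem{HS} J. Hofbauer and G. Sorger. Perfect foresight and equilibrium selection in symmetric potential games. \emph{J. Econ. Theory} 85, 1999.
\bibitem{Hron} J. Hron, K. Krauth, M. I. Jordan, N. Kilbertus and S. Dean. Modeling content creator incentives on algorithm-curated platforms. arXiv:2206.13102, 2022.
\bibitem{HJJS} X. Hu, M. Jagadeesan, M. I. Jordan and J. Steinhardt. Incentivizing high-quality content in online recommender systems. arXiv:2306.07479, 2023.
\bibitem{Lacker} D. Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. \emph{Ann. Appl. Probab.} 30, 2020.
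\bibitem{LP} R. Lucas and E. Prescott. Investment under uncertainty. \emph{Econometrica} 39, 1971.
\bibitem{MVBB} F. Maldonado, P. Van Hentenryck, G. Berbeglia and F. Berbeglia. Popularity signals in trial-offer markets with social influence and position bias. \emph{Eur. J. Oper. Res.} 266, 2018.
\bibitem{Rough} T. Roughgarden. Intrinsic robustness of the price of anarchy. \emph{J. ACM} 62, 2015.
\bibitem{ZCX23} H. Zhu, Y. K. Cheung and L. Xie. Stability and efficiency of personalised cultural markets. arXiv:2302.06226, 2023.
\bibitem{ZCX25} H. Zhu, Y. K. Cheung and L. Xie. Dynamics in two-sided attention markets: objective, optimization, and control. arXiv:2509.01970, 2025.
\end{thebibliography}

\appendix

\section{Proofs for Sections~\ref{sec:model} and~\ref{sec:influence}}

\subsection{Proof of Lemma~\ref{lem:kernel}}
Take logarithms, discard terms common to all creators, and let $z$ be the lag operator. Then
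\[
\log v=\log\mu+z(\alpha y+\beta\log\phi),\qquad \log s=\log\mu+z(\alpha y+\rho\log\phi).
\]
Under PR, $\log\phi=y+\log s$, so $(1-\rho z)\log s=\log\mu+azy$. Under ER, $(1-r)\log\phi=y+\log v$, so $(1-r-\beta z)\log\phi=\log\mu+(1+\alpha z)y$. Since $\rho<1$ and, under ER, $0\le\beta<1-r$, these operators are inverted on bounded sequences by geometric series. Substitution gives $\log s=\log m+H(z)y$. The remaining claims follow from the formulas for $H$. \qed

\subsection{Proof of Lemma~\ref{lem:influence}}
Given $(g_1,\dots,g_n)$, the probability of a rating history is a product over creators, and the $j$-th factor depends only on $g_j$ and the history. Hence the $g_j$ are independent given $\F_t$. Moreover, the conditional law of $g_l$ given a history does not change when another creator deviates.

(a) Each term in the denominator is determined by one $g_l$ and the history, and is bounded above and away from zero. The average of the terms therefore has conditional variance at most $C/n$. A deviation affects the conditional law of only one term, and changes the average by at most $C/n$.

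(b) Put $D_j=\E[U\mid\F_t,g_j]-\E[U\mid\F_t]$. By conditional independence the $D_j$ are orthogonal, and $\E[UD_j]=\E D_j^2$. So $\sum_j\E D_j^2\le\E U^2$. Apply Cauchy--Schwarz.

(c) After the switch, $j$'s actions depend only on ratings, and the other strategies are independent of $g_j$ given $\F_{t_0}$. This proves the first claim.

In equilibrium, the ratings $R_j^t$ are independent given $\F_t$, with laws $\bar\nu_j^t\ge\sigma$. The switch replaces only the $j$-th law, by the law $\tilde\nu_j^t$ that the plan induces. Given $\F_{t_0}$, the likelihood ratio on $\F_{t_0+L}$ is therefore
\[
\Lambda_j=\prod_{t=t_0}^{t_0+L-1}\frac{\tilde\nu_j^t(R_j^t)}{\bar\nu_j^t(R_j^t)} .
\]
Given $\F_t$, the factors at time $t$ are independent across $j$, with mean $1$ and second moment at most $1/\sigma$. So, given $\F_{t_0}$, the variables $\Lambda_j-1$ are orthogonal, with second moments at most $\sigma^{-L}$. Bessel's inequality gives
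\[
\sum_j\E[(\Lambda_j-1)U\mid\F_{t_0}]^2\le\sigma^{-L}\|U\|_\infty^2,
\]
and Cauchy--Schwarz finishes the proof. \qed

\section{Proof for Section~\ref{sec:potential}}

\begin{proof}[Proof of Lemma~\ref{lem:steady}]
We have
\[
\frac{\partial_j\Phi_\delta}{1-\rho}=1+\log s_j-\log m_j-\gamma\log\zeta_j\bigl((1+\Gamma)s_j\bigr).
\]
As a function of $\log s_j$, this increases with slope at least $1-\gamma\varepsilon>0$, and it tends to $-\infty$ as $s_j\to0$. So $\Phi_\delta$ is strictly convex with an interior minimiser. The minimiser is characterised by equality of the partial derivatives, which is the stated system.
\end{proof}

\section{Proofs for Section~\ref{sec:convergence}}

\subsection{The Price-Taking Problem}
Assume $\gamma\varepsilon<1$, and use the variable $f=q^{1+\gamma}$. For a type $\theta$,
\[
\frac{dc_\theta}{df}=\frac{c_\theta'(q)}{q^{1/\varepsilon}}\cdot\frac{q^{1/\varepsilon-\gamma}}{1+\gamma}.
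\]
The first factor is non-decreasing and at least $1/M$. The second is positive, and its derivative in $f$ is bounded below by a positive constant. So $c_\theta$ is strongly convex in $f$, uniformly over types. Also, $x^t=m_\theta\prod_\tau(f^{t-\tau})^{h_\tau/(1+\gamma)}$ is a multiple of a weighted geometric mean, and hence concave.

Fix a price process $\bar p$. For a quality path $q$, define the realised payoff
\[
U_\theta(q)=\sum_{t\ge t_0}\delta^{t-t_0}\bigl(\bar p^tx^t-c_\theta(q^t)\bigr).
\]
Plans form a compact set, and every rating history has positive probability. So a unique plan $\bar q_\theta$ maximises $\E U_\theta$. Along this plan put
\[
V_\theta^t=\sum_{\tau\ge0}\delta^\tau h_\tau\,\bar p^{t+\tau}\bar x_\theta^{t+\tau},\qquad
G_\theta^t=\frac{V_\theta^t-\bar q_\theta^tc_\theta'(\bar q_\theta^t)}{(1+\gamma)\bar f_\theta^t},\qquad
W_\theta^t=\E[V_\theta^t\mid\F_t].
\]
These are bounded, and $\partial U_\theta/\partial f^t=\delta^{t-t_0}G_\theta^t$ at $\bar q_\theta$. Strong concavity gives, for every path $q$ and every realisation of the ratings,
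\begin{equation}\label{eq:concave}
U_\theta(q)\le U_\theta(\bar q_\theta)+\sum_{t\ge t_0}\delta^{t-t_0}\Bigl[G_\theta^t(f^t-\bar f_\theta^t)-c\,(y^t-\bar y_\theta^t)^2\Bigr].
\end{equation}
Varying the plan at a single history gives
\begin{equation}\label{eq:foc}
\E[G_\theta^t\mid\F_t]\,(f-\bar f_\theta^t)\le0\qquad\text{for all }f\in[\qmin^{1+\gamma},1].
\end{equation}

Let $\chi_\theta(w)=\argmax_{q\in Q}\{w\log q-c_\theta(q)\}$. The function $\log(qc_\theta'(q))$ increases in $\log q$ with slope at least $1+1/\varepsilon$. Hence $\log\chi_\theta$ is non-decreasing and $\kappa$-Lipschitz in $\log w$, where
\[
\kappa=\frac\varepsilon{1+\varepsilon},\qquad\kappa(1+\gamma)<1 .
\]
Condition~\eqref{eq:foc} says that $\bar q_\theta^t=\chi_\theta(W_\theta^t)$.

The objective in~\eqref{eq:steady} is also strongly concave in $f$. Its first-order condition says that $q_\theta^\star=\chi_\theta(W_\theta^\star)$, where $W_\theta^\star=(1+\Gamma)p^\star k_\theta^\star q_\theta^\star$. Since $ns_j^\star=p^\star k_j^\star$, the quality $q_j^\star$ of Lemma~\ref{lem:steady} satisfies this condition for the cost and weight of creator $j$. It therefore solves~\eqref{eq:steady} for those data.

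\subsection{Proof of Lemma~\ref{lem:contraction}}
For $u\in\mathbb R^\Theta$ define
\[
\osc(u)=\max\{0,\max_\theta u_\theta\}-\min\{0,\min_\theta u_\theta\}.
\]
This is the largest difference between two coordinates after adding a dummy coordinate equal to $0$. It is a norm, and it dominates the maximum norm. Use hats for logarithms of ratios to the steady state:
\[
\hat q_\theta^t=\log\frac{\bar q_\theta^t}{q_\theta^\star},\qquad
\hat s_\theta^t=\log\frac{\bar p^t\bar k_\theta^t}{p^\star k_\theta^\star},\qquad
\hat I_\theta^t=\hat s_\theta^t+\hat q_\theta^t,\qquad
\hat W_\theta^t=\log\frac{W_\theta^t}{W_\theta^\star}.
\]
For $t<t_0$, $\hat q_\theta^t$ refers to the past qualities of the type. Put $D^t=\osc(\hat q^t)\le2B$ and $O^t=\osc(\hat I^t)$. Fix a constant $B_1$ with $|\hat I_\theta^t|\le B_1$.

\paragraph{From past qualities to incomes.}
The vector $\hat s^t$ is $\sum_{\tau\ge1}h_\tau\hat q^{t-\tau}$ plus a constant common to all types. Also $\osc(\hat s^t)=\max_\theta\hat s_\theta^t-\min_\theta\hat s_\theta^t+\Delta^t$. Therefore
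\begin{equation}\label{eq:back}
O^t\le\sum_{\tau\ge0}h_\tau D^{t-\tau}+\Delta^t\qquad(t\ge t_0).
\end{equation}

\paragraph{From future incomes to qualities.}
For $t\ge t_0$, the properties of $\chi_\theta$ place $\hat q_\theta^t$ between $0$ and $\kappa\hat W_\theta^t$. So $D^t\le\kappa\osc(\hat W^t)$. The weights $w_\tau=\delta^\tau h_\tau/(1+\Gamma)$, $\tau\ge0$, sum to one, and
\[
e^{\hat W_\theta^t}=\sum_{\tau\ge0}w_\tau\E\bigl[e^{\hat I_\theta^{t+\tau}}\mid\F_t\bigr].
\]
The same identity holds for the dummy coordinate. Take any two coordinates $\theta,\theta'$, possibly including the dummy. Since $\hat I_\theta^{t+\tau}\le\hat I_{\theta'}^{t+\tau}+O^{t+\tau}$,
\[
\hat W_\theta^t-\hat W_{\theta'}^t\le\log\tilde\E\,e^{O^{t+\tau}} .
\]
Here $\tilde\E$ averages over $\tau$ and the future ratings, with density $\exp(\hat I_{\theta'}^{t+\tau}-\hat W_{\theta'}^t)\le e^{2B_1}$ relative to $w\otimes\mathbb P(\cdot\mid\F_t)$.

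For $\ell\ge2B_1+1$, the function $u\mapsto\exp(u^{1/\ell})$ is concave on $[0,(2B_1)^\ell]$, because its second derivative has the sign of $u^{1/\ell}-(\ell-1)$. By Jensen's inequality,
\[
\log\tilde\E\,e^{O^{t+\tau}}\le\bigl(\tilde\E(O^{t+\tau})^\ell\bigr)^{1/\ell}\le e^{2B_1/\ell}\Bigl(\sum_\tau w_\tau\E\bigl[(O^{t+\tau})^\ell\mid\F_t\bigr]\Bigr)^{1/\ell}.
\]
The right side does not depend on the pair, so it bounds $\osc(\hat W^t)$. With $\|X\|_\ell=(\E|X|^\ell)^{1/\ell}$, we obtain
\begin{equation}\label{eq:forward}
\|D^t\|_\ell\le\kappa e^{2B_1/\ell}\Bigl(\sum_\tau w_\tau\|O^{t+\tau}\|_\ell^\ell\Bigr)^{1/\ell}\qquad(t\ge t_0).
\end{equation}

\paragraph{Closing the loop.}
Choose $\ell\ge2B_1+1$ so large that $\kappa(1+\gamma)e^{2B_1/\ell}<1$. As $h_\tau$ decays geometrically, we can then choose $\lambda<1$ so close to $1$ that
\[
\vartheta:=\kappa e^{2B_1/\ell}\Bigl(\sum_{\tau\ge0}w_\tau\lambda^{-\ell\tau}\Bigr)^{1/\ell}\sum_{\tau\ge0}h_\tau\lambda^{-\tau}<1 .
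\]
Let $S=\sup_{t\in\mathbb Z}\lambda^{|t-t_1|}\|D^t\|_\ell<\infty$ and $S'=\sup_{t\ge t_0}\lambda^{|t-t_1|}\|\Delta^t\|_\ell$. A time shift by $\tau$ changes the weight $\lambda^{|t-t_1|}$ by a factor of at most $\lambda^{-\tau}$. So \eqref{eq:back} and \eqref{eq:forward} bound each term of $S$ with $t\ge t_0$ by $\vartheta S+CS'$. Each term with $t<t_0$ is at most $2B\lambda^{t_1-t_0}$. Hence
\[
\|D^{t_1}\|_\ell\le S\le2B\lambda^{t_1-t_0}+\frac{CS'}{1-\vartheta}.
\]
Finally, $\Delta^t$ is bounded, so $\|\Delta^t\|_\ell\le C(\E\Delta^t)^{1/\ell}$. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}
Fix an equilibrium and $t_0\ge0$, and let $\bar p$ be the process of Lemma~\ref{lem:influence}(a).

\paragraph{A finite set of types.}
Give the set of types the distance
\[
\|c_\theta-c_{\theta'}\|_\infty+\Bigl|\log\frac{m_\theta}{m_{\theta'}}\Bigr|+\sum_{i\ge1}\Bigl(\sum_{\tau\ge i}h_\tau\Bigr)\bigl|y_\theta^{t_0-i}-y_{\theta'}^{t_0-i}\bigr| .
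\]
The costs are uniformly bounded and Lipschitz, and the weights in the last sum are summable. So for each $\eta>0$ there is a finite $\eta$-net $\Theta$ of types, whose size $N_\eta$ is independent of $n$ and $t_0$.

Consider two types within distance $\eta$. Along any common quality path, their scores $k^t$ and payoffs $U_\theta$ differ by at most $C\eta$. By strong concavity in~\eqref{eq:steady}, their steady qualities differ by at most $C\sqrt\eta$.

Let $\theta_j$ be the first element of $\Theta$ within distance $\eta$ of creator $j$'s actual type at $t_0$. It is determined by $g_j$ and $\F_{t_0}$. Set
\[
\omega=\eta+\delta^L+N_\eta\sigma^{-L/2}n^{-1/2}.
\]
Letting $\eta\to0$ and $L\to\infty$ slowly with $n$ makes $\omega=o(1)$. We may assume $\omega\le1$.

\paragraph{Most creators nearly follow price-taking plans.}
Let $J_j$ be $j$'s expected equilibrium payoff from $t_0$ on, discounted to $t_0$. Put $A_\theta=\E[U_\theta(\bar q_\theta)\mid\F_{t_0}]$.

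Creator $j$ could switch to the plan $\bar q_{\theta_j}$ at $t_0$. By Lemma~\ref{lem:influence}(a), the resulting payoff is at least
\[
\sum_\theta\E\Bigl[\mathbf 1\{\theta_j=\theta\}\,\E^{j,\theta}[U_\theta(\bar q_\theta)\mid\F_{t_0}]\Bigr]-C\omega,
\]
where $\E^{j,\theta}$ refers to a switch to $\bar q_\theta$. Truncating $U_\theta(\bar q_\theta)$ after $L$ epochs changes it by at most $C\delta^L$. Apply Lemma~\ref{lem:influence}(c) to the truncation, once for each $\theta$. Since the switch is not profitable,
\begin{equation}\label{eq:lower}
\frac1n\sum_jJ_j\ge\frac1n\sum_j\E A_{\theta_j}-C\omega .
\end{equation}

In the other direction, Lemma~\ref{lem:influence}(a) gives $J_j\le\E U_{\theta_j}(q_j)+C\omega$. Apply \eqref{eq:concave} with $\theta=\theta_j$, take expectations, and average over $j$. For the first term on the right, condition on $(\F_{t_0},g_j)$ and use Lemma~\ref{lem:influence}(b) for each $\theta$. This bounds it by $\frac1n\sum_j\E A_{\theta_j}+C\omega$. The linear term at time $t$ is
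\[
\frac1n\sum_j\sum_\theta\E\Bigl[\mathbf 1\{\theta_j=\theta\}\,(f_j^t-\bar f_\theta^t)\,\E[G_\theta^t\mid\F_t,g_j]\Bigr].
\]
By Lemma~\ref{lem:influence}(b), removing $g_j$ from the conditioning changes this by at most $CN_\eta/\sqrt n$. What remains is non-positive by~\eqref{eq:foc}. Comparing with~\eqref{eq:lower} yields
\begin{equation}\label{eq:shadow}
\frac1n\sum_j\sum_{t\ge t_0}\delta^{t-t_0}\,\E(y_j^t-\bar y_{\theta_j}^t)^2\le C\omega .
\end{equation}

\paragraph{The price-taking plans nearly clear the market.}
Consider the convex combination
\[
Z^t=\sum_js_j^\star\,\frac{\bar p^t\bar k_{\theta_j}^t}{p^\star k_{\theta_j}^\star}=\frac1n\sum_j\bar p^t\,\bar k_{\theta_j}^t\,\frac{k_j^\star}{k_{\theta_j}^\star}.
\]
Its logarithm lies in the interval that defines $\Delta^t$, so $\Delta^t\le|\log Z^t|\le C|Z^t-1|$. Compare $Z^t$ with the identity $\frac1n\sum_jp^tk_j^t=1$. Lemma~\ref{lem:influence}(a), the bound~\eqref{eq:shadow} and $k_j^\star/k_{\theta_j}^\star=1+O(\sqrt\eta)$ give
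\[
\E\Delta^t\le C\delta^{-(t-t_0)/2}\sqrt\omega .
\]

\paragraph{Conclusion.}
Given $t_1\ge0$, put
\[
T=\min\Bigl\{t_1,\Bigl\lfloor\frac{\log(1/\omega)}{4\log(1/\delta)}\Bigr\rfloor\Bigr\},\qquad t_0=t_1-T .
\]
For $t_0\le t\le t_0+2T$ we have $\E\Delta^t\le C\omega^{1/4}$. For later $t$ we have $\lambda^{|t-t_1|}\le\lambda^T$. Lemma~\ref{lem:contraction} and~\eqref{eq:shadow} now give
\[
\frac1n\sum_j\E|y_j^{t_1}-\log q_j^\star|\le C\lambda^T+C\omega^{1/(4\ell)}\le C\lambda^{t_1}+C\omega^c .
\]
The final bound holds trivially for $t_1<0$ as well. For the attention vector,
\[
\|\mathbf s^t-\mathbf s^\star\|_1\le\frac Cn\sum_j|k_j^t-k_j^\star|\le C\sum_{\tau\ge1}h_\tau\cdot\frac1n\sum_j|y_j^{t-\tau}-\log q_j^\star| .
\]
Since $\sum_\tau h_\tau\lambda^{-\tau}<\infty$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:global}}
For a content profile $\boldsymbol\xi$, let $\bar c(\boldsymbol\xi)=\frac1n\sum_jc_j(\xi_j)$ and $S_i(\boldsymbol\xi)=\frac1n\sum_jm_{ij}q_{ij}(\xi_j)^{1+\gamma}$. Minimising first over $\boldsymbol\psi$, by non-negativity of the KL divergence, gives
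\begin{equation}\label{eq:gibbs}
\min\Psi=\min_{\boldsymbol\xi}\Bigl[\bar c(\boldsymbol\xi)-\sum_i\pi_i\log S_i(\boldsymbol\xi)\Bigr].
\end{equation}
Let $\boldsymbol\xi^\star$ attain this minimum. Write $\bar c^t=\bar c(\boldsymbol\xi^t)$ and $\langle X^t\rangle=(1-\delta)\sum_{t\ge t_0}\delta^{t-t_0}\E X^t$. The tail $T^t=\sum_{\tau>t-t_0}h_\tau$ satisfies
\[
\langle T^t\rangle=\sum_\tau h_\tau(1-\delta^\tau)=\gamma-\Gamma .
\]

Suppose $j$ switches to $\xi_j^\star$ forever at $t_0$. Then $x_{ij}^t\ge m_{ij}q_{ij}(\xi_j^\star)^{1+\gamma}e^{-BT^t}$. By Lemma~\ref{lem:influence}(a) and (c), for each $i$ and $t_0\le t\le t_0+L$,
\[
\frac1n\sum_j|\E^jp_i^t-\E p_i^t|\le C\sigma^{-L/2}n^{-1/2}.
\]
Later epochs carry total weight at most $\delta^L$. Let $L\to\infty$ slowly, so that both errors are $o(1)$.

The average income is exactly $1$ in every epoch. Averaging the equilibrium conditions over $j$ therefore gives
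\[
1-\langle\bar c^t\rangle\ge\sum_i\pi_i\bigl\langle p_i^tS_i(\boldsymbol\xi^\star)e^{-BT^t}\bigr\rangle-\bar c(\boldsymbol\xi^\star)-o(1).
\]
Applying $u\ge1+\log u$ inside the bracket and using~\eqref{eq:gibbs},
\begin{equation}\label{eq:smooth}
\Bigl\langle\bar c^t+\sum_i\pi_i\log p_i^t\Bigr\rangle\le\min\Psi+B(\gamma-\Gamma)+o(1).
\end{equation}

Next, $\log(n\psi_{ij}^t/m_{ij})=\log p_i^t+\sum_{\tau\ge0}h_\tau\log q_{ij}(\xi_j^{t-\tau})$. Bound the $j$-th minimum in $\Psi(\boldsymbol\psi^t)$ by the average of its objective over the points $\xi_j^{t-\tau}$, with weights $h_\tau/(1+\gamma)$. The log-quality terms cancel, leaving
\[
\Psi(\boldsymbol\psi^t)\le\sum_i\pi_i\log p_i^t+\sum_{\tau\ge0}\frac{h_\tau}{1+\gamma}\,\bar c^{t-\tau}.
\]
Costs lie in $[0,M]$, so $\langle\bar c^{t-\tau}\rangle\le\langle\bar c^t\rangle+(1-\delta^\tau)M$. Together with~\eqref{eq:smooth}, this proves the theorem. \qed

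\subsection{Proofs of Propositions~\ref{prop:sharp} and~\ref{prop:tight}}

\paragraph{A common construction.}
Take one segment and $m_j=1$. Half of the creators have always produced $1$ and half $\qmin$. Let $p^\circ$ be the price if all continue to do so. It equals $2/(1+\qmin^\gamma)$ under pay per purchase, and $2/(1+\qmin^{1+\gamma})$ under pooled rewards.

For a creator with past quality $q^\circ$, put $u=|\log(q/q^\circ)|/B\in[0,1]$ and $f=q^{1+\gamma}$. Use the cost
\[
c^\circ(q)=\frac{1+\Gamma}{1+\gamma}\,p^\circ f+b\,u(1-u),
\]
with a small $b>0$ independent of $\delta$. This is the same function of $q$ for both halves.

At the fixed price $p^\circ$, rearranging the discounted sum shows that any path loses the following amount relative to the constant path:
\[
\sum_{t\ge0}\delta^t\Bigl[p^\circ\Bigl(\sum_{\tau\ge0}\frac{h_\tau}{1+\gamma}f^{t-\tau}-x^t\Bigr)+b\,u^t(1-u^t)\Bigr].
\]
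The inner difference is an arithmetic mean minus the corresponding geometric mean. Since $h_0,h_1>0$ and the exponential is strongly convex on bounded intervals, it is at least a positive constant times $(u^t-u^{t-1})^2$. For $u,u'\in[0,1]$,
\[
(u-u')^2+u(1-u)+u'(1-u')=u+u'-2uu'\ge u-u' .
\]
As $u^{-1}=0$, the loss is therefore at least
\[
c_1\sum_{t\ge0}\delta^t(u^t-u^{t-1})=c_1(1-\delta)\sum_{t\ge0}\delta^tu^t,
\]
with $c_1>0$ independent of $\delta$.

If the others ignore all ratings, a deviator changes $p^t$ by at most $(C/n)\sum_\tau h_\tau u^{t-\tau}$. This is worth at most $(C/n)\sum_t\delta^tu^t$. So constant play is an equilibrium for large $n$.

\paragraph{Proposition~\ref{prop:sharp}(a).}
As $b\to0$, the marginal cost stays positive and its elasticity tends uniformly to $\gamma>1/\varepsilon$. So $c^\circ$ is $\varepsilon$-elastic for small $b$ and suitable $M$. \qed

\paragraph{Proposition~\ref{prop:tight}.}
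Add $\frac12c_1(1-\delta)(1-u)$ to the costs of the creators with $q^\circ=1$. This uses half of the margin above, so constant play remains an equilibrium for large $n$. Exchanging the qualities of the two halves lowers the objective in~\eqref{eq:gibbs} by $c_1(1-\delta)/4$.

At $\boldsymbol\psi^\circ$, the objective of the $j$-th minimum in $\Psi$, multiplied by $n$, is $c_j(q)-p^\circ f^\circ\log f$, where $f^\circ=(q^\circ)^{1+\gamma}$. It exceeds its value at $q^\circ$ by at least
\[
p^\circ\Bigl(f-f^\circ-f^\circ\log\frac f{f^\circ}\Bigr)+b\,u(1-u)-O(1-\delta)\,u .
\]
The first term is at least a constant times $u^2$. For $\delta$ near $1$, the whole expression is thus at least a positive constant times $u$. So $q^\circ$ is the minimiser for all $\boldsymbol\psi$ near $\boldsymbol\psi^\circ$. There, $\Psi(\boldsymbol\psi)$ equals $\mathrm{KL}(\boldsymbol\psi,\boldsymbol\psi^\circ)$ plus the objective in~\eqref{eq:gibbs} at the constant profile. Both claims follow. \qed

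\paragraph{Proposition~\ref{prop:sharp}(b).}
Let all creators follow the given path until someone deviates, and produce quality $1$ forever afterwards. Let $J^\star$ be the best payoff at the constant price $p^\star$ from the constant past $q^\star$. The constant path satisfies~\eqref{eq:foc}, so by concavity it attains $J^\star$. Following the given path from any epoch therefore pays at least $J^\star-C\eta$.

Suppose a creator first deviates at $t$. Then $p^t\le p^\star+C\eta$. From $t+1$ on, every rival has $k\ge k^\star\exp(h_1|\log q^\star|-\gamma\eta)$. For small $\eta$ and large $n$, all later prices are below $p^\star$ by a fixed positive amount. Since $x^{t+1}$ is bounded away from zero, the deviation pays at most $J^\star+C\eta-c'$, with $c'>0$ independent of $\eta$ and $n$. For small $\eta$ it is unprofitable. \qed

\section{Proof for Section~\ref{sec:control}}

\begin{proof}[Proof of Corollary~\ref{cor:control}]
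(a) By~\eqref{eq:steady}, $q_j^\star$ is a non-decreasing function $q_j(P)$ of $P=(1+\Gamma)p^\star$. The definition of $p^\star$ reads
\[
P\cdot\frac1n\sum_jm_jq_j(P)^\gamma=1+\Gamma .
\]
The left side is strictly increasing in $P$, so $P$ increases with $\Gamma$.

(b) At an interior solution, $q_j^\star=b_j\bigl((1+\Gamma)s_j^\star\bigr)^\varepsilon$ with $b_j$ independent of $\Gamma$. Lemma~\ref{lem:steady} gives $(s_j^\star)^{1-\gamma\varepsilon}\propto m_jb_j^\gamma$, which does not involve $\Gamma$.

(c) We have $\Gamma=\sum_{\tau\ge1}h_\tau\delta^\tau\le\delta\gamma$. Under PR, substitute $a=\gamma(1-\rho)$ into $H_{\rm PR}(\delta)$. Equality holds exactly when $\rho=0$, that is, when $\beta=-r$ and $\alpha=\gamma$.
\end{proof}

\end{document}
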